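# Optimal timing of attention in stochastic geocentric/egocentric navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An animal holding a straight course can monitor its own turns between compass readings, but the attention this takes may degrade its motor control. We ask whether it should pay attention at all, and if so, when. We consider a planar agent with a diffusing heading that can reorient exactly at a fixed cost. While attentive, it registers a fraction $\kappa$ of its turning variance, and its turning errors are amplified by a factor $A>1$. We maximize its long-run net speed over all adaptive strategies. Whenever a positive speed is attainable, attention helps if and only if $A$ is below an explicit value $A_c(\kappa)$ that is independent of the noise strength and the reorientation cost. For perfect sensing, $A_c=\sqrt3$. Below this value, an optimal run consists of an inattentive stretch of fixed duration, possibly zero, followed by unbroken attention until the estimated heading crosses a threshold.

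---

Without an external reference, a walker's turning errors accumulate until its direction is lost [1]. A geocentric reading of a compass removes these errors, but takes time. Between readings, the walker can track its turns egocentrically and so stop only when it needs to. If this tracking competes with locomotion for cognitive resources, however, it enlarges the errors that it is meant to detect.

Ball-rolling dung beetles, which pause to reorient after straying off course [2], provide a natural setting for this trade-off. Peleg and Mahadevan [3] modeled them as correlated random walkers with costly reorientations. They introduced an attention span and a factor $A$ by which attention amplifies motor error, and numerically optimized a constant span and activation angle. Mori and Mahadevan [4] solved the reorientation problem for an agent that always knows its heading. For an agent with a fixed, imperfect sensor, they optimized over constant thresholds. Recent work has also bounded navigation speed in terms of the available information [5,6]. In related control problems, observation carries a fee but does not disturb the observed process [7,8].

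This leaves open how attention should be distributed *within* a run. The agent could attend early or late, at an intermediate level, or in bursts that depend on what it has seen. In this Letter, we solve this problem in a diffusive model, for every noise strength and without restricting the form of the strategy. We find a universal critical amplification, and show that below it attention need be switched on only once per run.

We consider an agent moving at unit speed, with heading $\theta$ relative to its preferred direction. Time is measured in units of $1/D$, where $D$ is the rotational diffusivity without attention. Let $\tau_t\in[0,1]$ be the fraction of steps attended to around time $t$. As in the sensing models of [4], the agent adds up the turns that it registers, and does not recover those that it misses. (In [3], an attentive agent instead takes a noisy reading of the heading itself.) We write $\theta=m+\xi$, where $m$ is the registered part and $\xi$ is hidden, and

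$$
dm=\sqrt{2a\tau}\,dB,\qquad d\xi=\sqrt{2(1-\tau+h\tau)}\,dB',\qquad a=\kappa A^2,\quad h=(1-\kappa)A^2 . \tag{1}
$$

Here $B$ and $B'$ are independent Brownian motions, $A>1$, and $0<\kappa\le1$. If attended turns are sensed with a Gaussian error whose standard deviation is $\epsilon$ times that of an unattended turn, then $\kappa=A^2/(A^2+\epsilon^2)$.

A reorientation sets $m=\xi=0$ and costs a distance $z>0$. In our units, $z$ is proportional to both $D$ and the physical cost of stopping. A strategy chooses $\tau_t$ and the reorientation times using the past of $B$ and any independent randomness, but not $B'$. With $N(t)$ the number of reorientations up to time $t$, its net speed is

$$
\limsup_{t\to\infty}\frac1t\Big\langle\int_0^t\cos\theta\,dt'-zN(t)\Big\rangle . \tag{2}
$$

One minus this speed is the cost of [3], with progress measured along the preferred direction as in [4].

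Given the agent's record, $\xi$ is a centered Gaussian. The mean of $\cos\theta$ is therefore $\rho\cos m$, where the confidence $\rho$ starts each run at $1$ and obeys $d\log\rho=-(1-\tau+h\tau)\,dt$. For a trial speed $v\in(0,1)$, we define

$$
r=\log(\rho/v),\qquad X=e^r\cos m,\qquad L=a\,\partial_m^2-h\,\partial_r ,
$$

and call $\langle\int_0^T(X-1)\,dt\rangle$ the *gain* of a run of duration $T$. By the renewal-reward theorem, repeating a run of finite mean duration and gain $z/v$ yields the net speed $v$. The following bound is proved in Appendix A.

**Lemma 1.** *Let $V(r,m)\ge0$ be continuous, $2\pi$-periodic in $m$, and zero for $r\le0$. Suppose that, in the sense of distributions,*

$$
\partial_rV\ge X-1,\qquad LV+X-1\le0 . \tag{3}
$$

*If $vV(-\log v,0)\le z$, no strategy has net speed above $v$. For strategies with $\tau\equiv0$ only the first inequality is needed, and for $\tau\equiv1$ only the second.*

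Suppose that, in addition, $V(r,0)$ is the gain of some run from $(r,0)$ for every $r>0$. Then any root of

$$
v\,V(-\log v,0)=z \tag{4}
$$

is the optimal speed. The root is therefore unique, and $e^{-r}V(r,0)$ is strictly increasing. If there is no root, no positive speed is attainable.

For example, let $F(y)=y-1-\log y$ for $y\ge1$ and $F(y)=0$ otherwise. The function $F(e^r)$ satisfies the first inequality in (3), and is the gain of an inattentive run of duration $r$. For $z<1$, the best inattentive strategy is thus periodic, with period $-\log v_0$ and speed $v_0$ given by

$$
1-v_0+v_0\log v_0=z . \tag{5}
$$

To include attention, let $W(r,m)$ be the largest gain of a fully attentive run from $(r,m)$. It satisfies the second inequality in (3). We define

$$
G_0(r)=\partial_rW(r,0)-(e^r-1),\qquad V=W+\int_0^{r_+}[-G_0(s)]_+\,ds , \tag{6}
$$

where $y_+=\max(y,0)$. The problem is solved once we have two properties:

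- **(P1)** For each $r$, the function $X-1-\partial_rW$ is largest at $m=0$.
- **(P2)** For some $r_1\in[0,\infty]$, we have $G_0\ge0$ on $(0,r_1)$ and $G_0\le0$ on $(r_1,\infty)$.

Indeed, (P1) gives the first inequality in (3) for $V$. The second is inherited from $W$, since the added term is nondecreasing in $r$. By (P2),

$$
V(r,0)=F(e^r)+\int_0^{\min(r,r_1)}G_0(s)\,ds . \tag{7}
$$

This is the gain of the run that is inattentive while $r>r_1$, and then follows the best fully attentive rule.

We begin with perfect sensing, $\kappa=1$, for which $r$ stays constant during attention. Let $b=b(r)\in(0,\pi)$ solve $\sin b/b=e^{-r}$. Up to a rescaling, the solution of [4] is

$$
W=\frac{e^r(\cos m-\cos b)-\tfrac12(b^2-m^2)}{A^2}\qquad(|m|\le b), \tag{8}
$$

with $W=0$ for $b\le|m|\le\pi$. This function is nonnegative and $C^1$ for $r>0$. It satisfies the second inequality in (3) because $b\cot b\le1$, and it is the gain from stopping at $|m|=b$.

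Differentiating gives $\partial_rW=e^r(\cos m-\cos b)_+/A^2$, so (P1) holds because $A>1$. We also find

$$
G_0=(e^r-1)\Big(\frac{K(b)}{A^2}-1\Big),\qquad K(b)=\frac{b(1-\cos b)}{b-\sin b}. \tag{9}
$$

The numerator and denominator of $K$ vanish at $0$, and the ratio of their derivatives, $1+b\cot(b/2)$, is strictly decreasing. Hence $K$ decreases strictly from $3$ to $2$ on $(0,\pi)$, which proves (P2).

There are thus three regimes. For $A^2\ge3$ the agent never attends, and for $A^2\le2$ it always does. For $2<A^2<3$, define $\theta_a$ and $z_1$ by

$$
K(\theta_a)=A^2,\qquad z_1=\frac{1-\cos\theta_a-\tfrac12\theta_a\sin\theta_a}{A^2}. \tag{10}
$$

The agent attends throughout if $z\le z_1$. If $z_1<z<1$, it first walks inattentively for a time $\log[\sin\theta_a/(v\theta_a)]$, and then attends until $|m|=\theta_a$. In this mixed regime the activation angle depends on $A$ alone.

The number $3$ is familiar from the work of Åström and Bernhardsson [9]: at equal mean rates, threshold resetting of a Brownian motion gives one third of the variance of periodic resetting. That result compares the two pure strategies at weak noise. At strong noise their break-even point falls towards $A^2=2$. By waiting until its confidence has decayed, the agent narrows its optimal threshold and raises $K$, and so restores the critical value $3$ at every $z<1$.

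We now allow for acquisition error, $\kappa<1$. Confidence then decays during attention, and $W$ solves a parabolic free-boundary problem for which we have no closed form. The boundaries between the regimes can nevertheless be found exactly. With $\mu=\sqrt{(1-\kappa)/\kappa}$, let

$$
A_c^2=\frac{6}{5-4\kappa+\sqrt{1+8\kappa(1-\kappa)}},\qquad A_1^2=1+\max_{0\le m\le\pi}\frac{-\cos m}{\cosh\mu m}. \tag{11}
$$

**Theorem.** *In the model (1)–(2), let $A>1$ and $0<\kappa\le1$. Suppose that a positive net speed is attainable, as it is whenever $z<1$. Then $1<A_1<A_c$, and the following hold.*

*(i) If $A\ge A_c$, the inattentive periodic strategy (5) is optimal among all strategies.*

*(ii) If $A<A_c$, the optimal speed $v$ strictly exceeds that of every inattentive strategy. It is attained by repeating the following run: walk inattentively for a time $T_0=[\log(1/v)-r_1]_+$, attend fully until $|m|=b(\log(\rho/v))$, and reorient. The function $b$ is continuous, strictly increasing, and depends only on $\kappa$. The constant $r_1\in(0,\infty]$ depends only on $A$ and $\kappa$.*

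*(iii) If $A\le A_1$, then $T_0=0$. If $A_1<A<A_c$, there is a $z_1\in(0,1)$ such that $T_0>0$ exactly when $z>z_1$. In that case the run in (ii) also strictly beats every always-attentive strategy.*

The proof is given in Appendices B–D. It rests on an explicit function that bounds $W$ from above when $A\ge A_c$, and from below at small $r$ when $A<A_c$. The same function prevents $G_0$ from changing sign twice.

In the weak-noise limit $z\to0$, at fixed $A$ and $\kappa$, the optimal cost is (Appendix E)

$$
1-v\sim\sqrt{2z}\;\min\{1,A/A_c\}. \tag{12}
$$

This also improves the known strategy for an always-attentive agent with a hidden component of heading. In our notation, the best constant threshold costs $A\sqrt{2z(5-4\kappa)/3}$ to leading order [4, Eq. (3.17)]. The optimal threshold $b(r)$ shrinks during the run, as in finite-horizon sampling problems [10], and costs $A\sqrt{2z}/A_c$. This is strictly smaller for every $\kappa<1$, because $(5-4\kappa)^2-[1+8\kappa(1-\kappa)]=24(1-\kappa)^2$.

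We have found that whether attention is worthwhile is decided by the agent's own parameters $A$ and $\kappa$. The roughness of the terrain, which enters through $z$, affects how attention is timed. In the mixed regime, a disturbance early in a run should go unnoticed, while the same disturbance late in a run can trigger a reorientation. Timed perturbations of beetles or robots could test this prediction. Our results assume Gaussian turning noise, exact reorientations, and no cost for switching attention. We have not treated agents that can glimpse their absolute heading while moving.

## Appendix A: A bound on all strategies

Here we prove Lemma 1 by the usual verification argument. Let $r^*=-\log v$. We may assume $\langle N(t)\rangle<\infty$ for all $t$, since otherwise the net speed is $-\infty$. Between reorientations, $(r,m)$ has generator $\tau L-(1-\tau)\partial_r$, and $r\le r^*$.

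Convolve $V$ and $X$ with a smooth probability kernel of width $\delta$. The operators have constant coefficients, so (3) holds classically for the resulting functions $V^\delta$ and $X^\delta$. By Itô's formula, $V^\delta+\int(X^\delta-1)\,dt$ is a supermartingale between reorientations. Since $V^\delta\ge0$, a reorientation raises $V^\delta$ by at most $V^\delta(r^*,0)$. Thus

$$
\Big\langle\int_0^t(X^\delta-1)\,dt'\Big\rangle\le V^\delta(r^*,0)\,\big(1+\langle N(t)\rangle\big).
$$

As $\delta\to0$, $X^\delta\to X$ uniformly on $r\le r^*$. Multiplying by $v$ gives $\langle\int_0^t\cos\theta\,dt'-zN(t)\rangle\le vt+z$, as required. The same argument shows that $V$ bounds the gain of any single run. ∎

## Appendix B: The critical amplification

The case $\kappa=1$ was solved in the main text, so from here to Step 4 of Appendix D we take $\kappa<1$. Put $\gamma=A^2-1$. Solving a quadratic in $A^2$ shows that

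$$
A<A_c\iff\gamma<2(1-h)_+^2 .
$$

We define

$$
q(m)=\frac{\cos m+\gamma\cosh\mu m}{A^2},\qquad Q=e^rq(m),\qquad E(m)=aq'^2-q\,(q-\cos m).
$$

Then $q(0)=1$, and $q>\cos m$ for $m\ne0$. Also, $q>0$ on $[0,\pi]$ exactly when $A>A_1$. Since $\mu^2=h/a$ and $a+h=A^2$, we have $aq''=hq-\cos m$. Direct differentiation now gives

$$
LQ=-X,\qquad LF(Q)+X-1=E/q^2\quad\text{where }Q>1 . \tag{13}
$$

The function

$$
w=-\frac{q'}{\sin m}=\frac1{A^2}\Big(1-\gamma\mu\,\frac{\sinh\mu m}{\sin m}\Big)
$$

decreases strictly on $(0,\pi)$ from $(1-h)/a$ to $-\infty$. So $q$ is increasing if $h\ge1$. If $h<1$, it decreases to a minimum at some $m_*\in(0,\pi)$ and then increases.

**Lemma 2.** *We have $1<A_1<A_c$. For $h<1$:*

*(a) If $A\ge A_c$, then $E<0$ on $(0,m_*]$.*

*(b) If $A_1<A<A_c$, there is an $m_0\in(0,m_*)$ with $E>0$ on $(0,m_0)$ and $E<0$ on $(m_0,m_*]$.*

*(c) If $A\le A_1$, then $E>0$ on $(0,m_0)$, where $m_0$ now denotes the first zero of $q$.*

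*Proof.* Let $h<1$, and let $m_\dagger$ be the first positive zero of $qq'$. On $(0,m_\dagger)$, put $y=\cos m/q$. Then

$$
E'=q\sin m\,\big[\,w\,(2-2h+y)-1\,\big]. \tag{14}
$$

The function $y$ is strictly decreasing, because $-q^2y'=q\sin m+q'\cos m>0$. For $m\ge\pi/2$, this follows from $q>0>q'$. For $m<\pi/2$, the expression equals $\gamma(\cosh\mu m\sin m+\mu\sinh\mu m\cos m)/A^2$.

The bracket in (14) starts at $[2(1-h)^2-\gamma]/a$. It decreases strictly while $2-2h+y>0$, and is at most $-1$ afterwards. Hence, starting from $E(0)=0$, the function $E$ decreases strictly if $A\ge A_c$. If $A<A_c$, it first increases strictly and then possibly decreases strictly.

If $A>A_1$, then $m_\dagger=m_*$ and $E(m_*)=-q(q-\cos m_*)<0$. If $A\le A_1$, then $q$ has a zero, which forces $h<1$, $q(m_\dagger)=0$ and $E(m_\dagger)\ge0$. The latter is possible only if $A<A_c$. Since $A_1>1$ by (11), all the claims follow. ∎

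*Proof of part (i).* Let $A\ge A_c$. If $h<1$, set $\bar q(m)=q(\min(|m|,m_*))$ for $|m|\le\pi$. If $h\ge1$, set $\bar q=1$. In both cases $\cos m\le\bar q\le1$.

The function $V=F(e^r\bar q)$, extended periodically, has locally Lipschitz first derivatives. It therefore suffices to check (3) almost everywhere. First, $\partial_rV=(e^r\bar q-1)_+\ge X-1$. Next, where $e^r\bar q<1$, we have $LV+X-1=X-1\le0$. Where $e^r\bar q>1$, there are three cases.

- If $h\ge1$, then $LV+X-1\le(1-h)(e^r-1)\le0$.
- If $h<1$ and $|m|<m_*$, then $LV+X-1=E/q^2\le0$ by Lemma 2(a).
- If $h<1$ and $|m|>m_*$, then $LV+X-1=e^r[\cos m-hq(m_*)]+h-1$. This is negative, since $q''(m_*)\ge0$ gives $hq(m_*)\ge\cos m_*\ge\cos m$.

Finally, $V(r,0)=F(e^r)$ is the gain of an inattentive run, so (4) reduces to (5). ∎

## Appendix C: The fully attentive run

Under full attention, $r_t=r-ht$ and $m_t=m+\sqrt{2a}\,B_t$. Nothing is gained once $r_t\le0$, so $W$ is the value of a finite-horizon stopping problem with a smooth running reward. We use the following standard facts about such problems [11]:

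- $W$ is continuous, and the first time $T$ at which $W(r_t,m_t)=0$ is optimal.
- $W(r_t,m_t)+\int_0^t(X-1)\,dt'$ is a supermartingale, so $LW+X-1\le0$ in distributions.
- $LW+X-1=0$ holds classically where $W>0$.

Rescaling time shows that $A^2W$ depends only on $\kappa$. Let $m_1$ be a maximizer in (11). Since $\mu>0$, we have $m_1<\pi$.

**Lemma 3.** *There is a continuous, strictly increasing function $b:[0,\infty)\to[0,m_1]$ with $b(0)=0$ such that, for $r\ge0$ and $|m|\le\pi$, we have $W>0$ exactly when $|m|<b(r)$. The derivative $\partial_rW$ is continuous and equals $\langle\int_0^TX\,dt\rangle$. Property (P1) holds.*

*Proof.* Couple two Brownian motions on the circle by reflection in the diameter bisecting their starting points, until they meet. The one that starts closer to $0$ stays at least as close. Hence $W$ is even and nonincreasing in $|m|\le\pi$.

Since $LX=-A^2X$, every bounded stopping time $\sigma$ satisfies

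$$
\Big\langle\int_0^\sigma X\,dt\Big\rangle=\frac{X_0-\langle X_\sigma\rangle}{A^2}. \tag{15}
$$

The function $X+(A_1^2-1)e^r\cosh\mu m$ is nonnegative for all real $m$ and vanishes at $m_1$. Its second term is a martingale. A start at $m_1$ therefore gives $\langle X_\sigma\rangle\ge X_0$, so $W(r,m_1)=0$.

Let $b(r)\le m_1$ be the least $m\ge0$ with $W(r,m)=0$. A short run shows that $W>0$ wherever $X>1$. Thus $b(r)>0$ for $r>0$, and $e^r\cos b(r)\le1$.

Now put $Z=e^{r+im}$. Because $X_t=\operatorname{Re}(Ze^{-ht+i\sqrt{2a}B_t})$, the function $W$ is a supremum of affine functions of $Z$, and so is convex. The set $S=\{W=0\}$ is therefore closed and convex. It is symmetric about the real axis and contains the unit disc. It follows that $\lambda Z$ is interior to $S$ whenever $Z\in S$ and $0\le\lambda<1$, so $b$ is strictly increasing. Convexity also makes $W$ nondecreasing in $r$, so

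$$
a\,\partial_m^2W\ge1-X\qquad\text{where }W>0 . \tag{16}
$$

As $S$ is closed, $b$ is left-continuous. If $b(r+)>b(r)$, we pass to the limit in (16), as distributions in $m$, on the interval $(b(r),b(r+))$. Since $W(r,\cdot)=0$ there, we obtain $X\ge1$. This contradicts $X<e^r\cos b(r)\le1$. Hence $b$ is continuous.

The time $T$ is the exit time of $m_t$ from the shrinking interval $|m|<b(r_t)$. Brownian motion crosses such a barrier immediately after reaching it, so $T$ is almost surely continuous in the starting point. Thus $U=\langle\int_0^TX\,dt\rangle$ is continuous. Since $e^{-r}U$ is a subgradient of $W$ as a convex function of $e^r$, we obtain $\partial_rW=U$.

We next show that the boundary value $X^*(r)=e^r\cos b(r)$ is nonincreasing. Let $0\le r'<r$. If $X^*(r)<-e^{r'}$, then clearly $X^*(r')\ge X^*(r)$. Otherwise, the vertical chord joining $e^{r\pm ib(r)}$, which lies in $S$, meets the circle of radius $e^{r'}$. Again $X^*(r')\ge X^*(r)$.

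Finally, (15) gives

$$
X-1-\partial_rW=(1-A^{-2})X+A^{-2}\langle X_T\rangle-1 .
$$

In the reflection coupling, the path from $m=0$ stops last. It therefore stops at the smaller $r$, and with the larger $X_T$. Both variable terms are thus largest at $m=0$, which is (P1). ∎

## Appendix D: A single switch

Let $A<A_c$, so that $h<1$. We prove (P2) by a sign-counting argument in the spirit of Sturm's zero-number principle [12]. For $|m|\le b(r)$, Lemma 3 and (13) give

$$
G:=\partial_rW-(Q-1)=\langle k(r_T)\rangle,\qquad k(r)=1-e^rq(b(r)). \tag{17}
$$

Thus $G$ is continuous, it is a martingale along the attentive motion up to time $T$, and $G(r,0)=G_0(r)$.

*Step 1: a lower bound.* Let $r_0=-\log q(m_0)$, which is infinite in case (c) of Lemma 2. Start from $0<r\le r_0$ and $|m|<m_0$ with $Q>1$, and stop when $Q=1$. Before stopping, the path stays in $|m|<m_0$, where $E>0$ except at $0$. By (13) and Dynkin's formula, its gain exceeds the initial value of $F(Q)$. Hence

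$$
W(r,0)>F(e^r),\qquad b(r)\ge\beta(r)\qquad(0<r\le r_0), \tag{18}
$$

where $\beta(r)\in(0,m_0]$ solves $q(\beta)=e^{-r}$.

*Step 2: the case $A\le A_1$.* Here $r_0=\infty$, $q(m_1)\le0$, and $\beta(r)\le b(r)\le m_1$. Since $q$ first decreases and then increases,

$$
q(b(r))\le\max\{q(\beta(r)),q(m_1)\}=e^{-r}.
$$

So $k\ge0$ and $G\ge0$, and (P2) holds with $r_1=\infty$.

*Step 3: the case $A_1<A<A_c$.* Suppose that $G_0(r')<0$. We show that $G_0\le0$ on $[r',\infty)$.

Start from $(r',0)$, and stop at $T$ or when $G$ first vanishes, whichever is earlier. The mean of $G$ at that time is negative, so some trajectory reaches the boundary with $G<0$ throughout. Write this trajectory as $|m|=\chi(r)$ for $r_a\le r\le r'$, and put $\chi=0$ for $r>r'$. Then $k(r_a)<0$, $\chi(r_a)=b(r_a)$, and $\chi<b$ for $r>r_a$.

For any $r_b>r_a$, we have the implication

$$
k\le0\text{ on }[r_a,r_b]\ \Longrightarrow\ G\le0\text{ on }\{r_a\le r\le r_b,\ \chi(r)\le|m|\le b(r)\}. \tag{19}
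$$

Indeed, a path started in this set must meet the boundary or the chosen trajectory by the time $r$ falls to $r_a$, and $G\le0$ on both. It therefore suffices to prove that $k<0$ on $[r_a,\infty)$.

Suppose instead that $r_b>r_a$ is the first later zero of $k$, and put $b_*=b(r_b)$. Since $k$ is strictly decreasing wherever $b\ge m_*$, we must have $b_*\le m_*$. Then $b(r_a)<m_*$, so $k(r_a)<0$ and (18) force $r_a>r_0$. Hence $b_*>b(r_0)\ge m_0$, and Lemma 2(b) gives

$$
E(b_*)<0 . \tag{20}
$$

On the other hand, (19) gives $\partial_rW\le Q-1$ at all points near $(r_b,b_*)$ with $r\le r_b$ and $m\le b(r)$. Take $m$ slightly below $b_*$, and integrate in $r$ from $b^{-1}(m)$ to $r_b$. Since $e^{r_b}q(b_*)=1$,

$$
W(r_b,m)\le F\big(e^{r_b}q(m)\big)\le\frac12\Big(\frac{q'(b_*)}{q(b_*)}\Big)^2(b_*-m)^2+o\big((b_*-m)^2\big).
$$

Because $W\ge0$ and $W(r_b,b_*)=0$, the inequality (16) gives

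$$
W(r_b,m)\ge\frac1{2a}\Big(1-\frac{\cos b_*}{q(b_*)}\Big)(b_*-m)^2+o\big((b_*-m)^2\big).
$$

Together these bounds imply $E(b_*)\ge0$, contradicting (20).

Thus (P2) holds with $r_1=\inf\{r>0:G_0(r)<0\}$. By (18), $\int_0^rG_0>0$ for small $r$, so $r_1>0$.

*Step 4: $r_1$ is finite when $A_1<A<A_c$.* Let $T_\pi\ge T$ be the exit time from $(-\pi,\pi)$, starting at $0$. Since $q>0$,

$$
G_0(r)=1-\langle Q_T\rangle\le1-e^rq(m_*)\,\langle e^{-hT_\pi}\rangle\longrightarrow-\infty\qquad(r\to\infty).
$$

*Proof of parts (ii) and (iii).* For every $0<\kappa\le1$ and $A<A_c$, we now have (P1) and (P2). Moreover, $r_1>0$, and $r_1=\infty$ exactly when $A\le A_1$. By (4) and (7), the stated run is optimal.

Equation (7) gives $V(r,0)>F(e^r)$ for all $r>0$. The optimal speed therefore satisfies $vF(1/v)<z$, and so does some slightly smaller speed. By Lemma 1, every inattentive strategy is strictly slower than $v$.

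If $r_1<\infty$, then $e^{-r}V(r,0)$ increases strictly from $0$ to $1$. So $T_0>0$ exactly when $z>z_1:=e^{-r_1}W(r_1,0)$, and $z_1\in(0,1)$. For $r>r_1$, the definition of $r_1$ gives $V(r,0)>W(r,0)$. The preceding argument, with $W$ in place of $F$, then shows that every always-attentive strategy is strictly slower. ∎

## Appendix E: The weak-noise limit

The function $A^2W(r,0)$ is independent of $A$. At $A=A_c$, we have $W(r,0)\le F(e^r)$ by Appendices A and B. For each $1<A<A_c$, the reverse inequality holds at small $r$ by (18). For $\kappa=1$, both statements follow from (9). Consequently, as $r\to0$,

$$
A^2W(r,0)\sim A_c^2F(e^r)\sim A_c^2r^2/2 .
$$

The best always-attentive speed solves $e^{-r}W(r,0)=z$ with $v=e^{-r}$. Hence $1-v\sim A\sqrt{2z}/A_c$ as $z\to0$. If $A<A_c$, this is the overall optimum for small $z$, because $V=W$ for $r\le r_1$. If $A\ge A_c$, Eq. (5) gives $1-v\sim\sqrt{2z}$. Combining the two cases proves (12). ∎
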